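# A Short Proof of Linear-Time Approximation for the Learning-Augmented $k$-means Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the learning-augmented $k$-means problem, in which $m$ points in $\mathbb{R}^d$ come with predicted cluster labels of error rate $\alpha<1/2$. Huang et al. (2025) proved that a $(1+O(\alpha))$-approximation can be found with constant probability in time $O(\epsilon^{-1}md\log(kd))$. We give a short proof of a stronger theorem: the coordinate-wise trimmed means of the predicted clusters form a $\frac{1}{1-2\alpha}$-approximation, and they can be computed deterministically in time $O(md)$. The analysis consists of one comparison of order statistics, one application of the Cauchy–Schwarz inequality, and convexity. We also show that this ratio is optimal among algorithms that see only the coordinate projections of the predicted clusters.

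## 1 INTRODUCTION

The $k$-means problem asks for $k$ centers that minimize the total squared distance from a set of points to their nearest centers. It is NP-hard to approximate within a factor smaller than 1.07 (Cohen-Addad & Karthik, 2019). Ergun et al. (2022) showed that predicted labels remove this obstacle. In their model, the algorithm receives a partition that agrees with an optimal one up to an $\alpha$ fraction of false positives and false negatives per cluster. Averaging each predicted cluster does not work, since one distant false positive can move the average arbitrarily far.

Ergun et al. (2022) reduced the problem to robust mean estimation in each coordinate. They obtained ratio $1+20\alpha$ under restrictions on $\alpha$ and on the cluster sizes. Nguyen et al. (2023) covered all $\alpha<1/2$ in time $O(md\log m)$ by sorting each coordinate and averaging the cheapest $(1-\alpha)$ fraction of the values. Theirs is the simplest earlier analysis that we know of, and it has four steps:

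1. The cheapest subset is shown to be contiguous.
2. Its cost is compared with that of the correctly labeled points.
3. The means of these two sets are compared through the mean of their intersection.
4. A variance decomposition carries the bound over to the optimal cluster.

Huang et al. (2025) avoided sorting. Their main theorem (Theorem 1 there) states that, for $\alpha\in[0,1/2)$ and $\epsilon\in(0,1]$, there is an algorithm that finds a $(1+O(\alpha))$-approximation with constant probability in time $O(\epsilon^{-1}md\log(kd))$. Here $1+O(\alpha)$ abbreviates the explicit ratio

$$
1+\frac{\alpha}{1-\alpha}+\frac{(4+\epsilon)\alpha}{(1-2\alpha)(1-\alpha)}. \tag{1}
$$

Their proof keeps steps 2–4. To find a nearly cheapest subset, it adds random sampling, a scale estimate, a grid of candidates and a union bound. Their second algorithm is faster, but has a larger ratio and assumes $\alpha<1/3-\epsilon$ and a bounded aspect ratio. More recently, Cheng et al. (2026) gave a sampling algorithm for $k$-median with a $k$-means variant, whose analysis again passes through step 3.

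### 1.1 OUR CONTRIBUTION

We prove the theorem of Huang et al. without searching for a cheap subset. In each coordinate of each predicted cluster, we discard the lowest and the highest $\alpha$ fraction of the values and average the rest. The result lies between the means of two subsets of the *optimal* cluster, each containing at least a $1-2\alpha$ fraction of it. Either mean serves the optimal cluster within a factor $1/(1-2\alpha)$, and by convexity so does every point between them. Steps 1–4 and all probabilistic arguments are thereby avoided. The only outside result we use is linear-time selection, on which Huang et al. also rely.

Table 1 compares the guarantees. Our bound implies both Theorem 1 and Theorem 2 of Huang et al., including their explicit ratios.

Table 1: Guarantees for learning-augmented $k$-means

| Method | Approximation ratio | Range of $\alpha$ | Time |
|---|---|---|---|
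| Sorting (Nguyen et al., 2023) | $1+\frac{\alpha}{1-\alpha}+\frac{4\alpha}{(1-2\alpha)(1-\alpha)}$ | $[0,1/2)$ | $O(md\log m)$, deterministic |
| Fast-Sampling (Huang et al., 2025) | $1+\frac{\alpha}{1-\alpha}+\frac{(4+\epsilon)\alpha}{(1-2\alpha)(1-\alpha)}$ | $[0,1/2)$ | $O(\epsilon^{-1}md\log(kd))$, randomized |
| Fast-Estimation (Huang et al., 2025) | $1+\frac{\alpha}{1-\alpha}+\frac{13\alpha-15\alpha^2}{(1-3\alpha-\epsilon)(1-2\alpha-\epsilon)}$ | $(0,1/3-\epsilon)$ | $O(md)+\tilde O(\epsilon^{-5}kd/\alpha)$, randomized |
| **Trimming (this paper)** | $1+\frac{2\alpha}{1-2\alpha}$ | $[0,1/2)$ | $O(md)$, deterministic |

The tools are classical. The trimmed mean is a standard robust estimator (Tukey, 1962). Estimators of this kind are known to have bias of $O(\sqrt{\alpha})$ standard deviations under a small fraction $\alpha$ of adversarial contamination (Lugosi & Mendelson, 2021; Oliveira et al., 2025). Our Lemma 2 is a variant of the order-statistics comparison in Oliveira et al. (2025, Proposition 3.3.2). Our Lemma 1 is a form of the subset-mean inequality used by Nguyen et al. (2023) and Huang et al. (2025), which is an instance of *resilience* (Steinhardt et al., 2018). We prove both lemmas in full. Our contribution is to observe that these two facts suffice for learning-augmented $k$-means and give the best ratio available to coordinate-wise methods.

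## 2 PRELIMINARIES

Our notation follows Huang et al. (2025). All collections of points are multisets, and projections keep multiplicities. For a nonempty collection $X$, we write $\overline X$ for its mean. For a set $C$ of centers, we write $\delta^2(X,C)=\sum_{x\in X}\min_{c\in C}\|x-c\|^2$, and we shorten $\delta^2(X,\{c\})$ to $\delta^2(X,c)$. Let $[n]=\{1,\dots,n\}$. Arithmetic operations and comparisons take unit time.

**Learning-Augmented $k$-means Problem.** The input consists of a dataset $P\subset\mathbb{R}^d$ of size $m$, an error rate $\alpha\in[0,1/2)$, and a predicted partition $(P_1,\dots,P_k)$ of $P$. It is promised that some optimal $k$-means partition $(P_1^*,\dots,P_k^*)$ satisfies

$$
|P_i\cap P_i^*|\ge(1-\alpha)\max\{|P_i|,|P_i^*|\}\qquad\text{for all } i\in[k]. \tag{2}
$$

The output is a set $C$ of at most $k$ centers. It is a $\rho$-approximation if $\delta^2(P,C)\le\rho\cdot\mathrm{OPT}$, where $\mathrm{OPT}=\sum_i\delta^2(P_i^*,\overline{P_i^*})$.

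By (2), $P_i$ is empty exactly when $P_i^*$ is, and we drop such indices. Put $m_i=|P_i|$ and $Q_i=P_i\cap P_i^*$. The $j$-th coordinates of the points of $P_i$, $P_i^*$ and $Q_i$ form the multisets $P_{ij}$, $P_{ij}^*$ and $Q_{ij}$.

The following folklore lemma says that the mean of a large subset is a good center for the whole set.

**Lemma 1** *For every finite $Y\subset\mathbb{R}$ and nonempty $S\subseteq Y$, we have $\delta^2(Y,\overline S)\le\frac{|Y|}{|S|}\,\delta^2(Y,\overline Y)$.*

## 3 THE TRIMMING ALGORITHM

The idea of the algorithm is to control false positives by their ranks alone. For a multiset $X$ with elements $x_1\le\dots\le x_n$ and an integer $0\le t<n/2$, the *trimmed mean* is

$$
T_t(X)=\frac{x_{t+1}+\dots+x_{n-t}}{n-2t}.
$$

Algorithm 1 computes one trimmed mean per cluster and coordinate. This requires two order statistics and no sorting. The complete analysis is in Appendices A.1 and A.2.

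---

**Algorithm 1** Trimming

**Input:** A predicted partition $(P_1,\dots,P_k)$ with error rate $\alpha\in[0,1/2)$.

**Output:** A set of at most $k$ centers.

1. For each $i\in[k]$, set $t_i=\lfloor\alpha m_i\rfloor$.
2. For each $i\in[k]$ and $j\in[d]$, set $\hat c_{ij}=T_{t_i}(P_{ij})$.
3. Return $\hat C=\{\hat c_1,\dots,\hat c_k\}$, where $\hat c_i=(\hat c_{i1},\dots,\hat c_{id})$.

---

Some false positives may survive the trimming. The next lemma shows that the result still lies between two averages of correctly labeled values.

**Lemma 2** *Let $X\subset\mathbb{R}$ have size $n$, let $0\le t<n/2$ be an integer, and let $Q\subseteq X$ have size at least $n-t$. Then there are $S^-,S^+\subseteq Q$, each of size $|Q|-t$, with $\overline{S^-}\le T_t(X)\le\overline{S^+}$.*

We apply Lemma 2 with $X=P_{ij}$ and $Q=Q_{ij}$. The two sets it provides are subsets of $P_{ij}^*$, and by (2) each contains at least a $1-2\alpha$ fraction of $P_{ij}^*$. Lemma 1 then gives the main result.

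**Theorem 1** *For every $\alpha\in[0,1/2)$, Algorithm 1 deterministically returns a $\frac{1}{1-2\alpha}$-approximation for the learning-augmented $k$-means problem in time $O(md)$.*

The ratio $\frac1{1-2\alpha}=1+\frac{2\alpha}{1-2\alpha}$ is at most (1), because the last term of (1) alone is at least $\frac{4\alpha}{1-2\alpha}$. Hence Theorem 1 implies the main theorem of Huang et al. (2025) for every admissible $\alpha$ and $\epsilon$. It also implies their Theorem 2, because the last term of the Fast-Estimation ratio in Table 1 is at least $\frac{8\alpha}{1-2\alpha}$ when $\alpha<1/3-\epsilon$.

## 4 A MATCHING LOWER BOUND

This section is not needed for Theorem 1. It shows that the short analysis is tight.

Call an algorithm *coordinate-wise* if the distribution of its output depends on the instance only through $\alpha$ and the multisets $P_{ij}$. All four algorithms in Table 1 are of this kind. We use the usual lower-bound method of robust estimation, which is to exhibit two inputs that the algorithm cannot tell apart.

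**Theorem 2** *Let $\alpha\in(0,1/2)$ be rational and let $1\le\rho<\frac1{1-2\alpha}$. No coordinate-wise algorithm returns a $\rho$-approximation with probability greater than $1/2$ on every instance with error rate $\alpha$, even for $k=d=2$.*

The proof is in Appendix A.3.

## 5 CONCLUSION

We have shown, by a short elementary argument, that coordinate-wise trimmed means give a $\frac1{1-2\alpha}$-approximation for learning-augmented $k$-means in deterministic time $O(md)$. Our results concern worst-case guarantees, and we make no empirical claims. We leave open whether a linear-time algorithm that uses the coordinates jointly can achieve a smaller ratio.

## A APPENDIX

### A.1 PROOF FOR SECTION 2

**Lemma 1.** *For every finite $Y\subset\mathbb{R}$ and nonempty $S\subseteq Y$, we have $\delta^2(Y,\overline S)\le\frac{|Y|}{|S|}\,\delta^2(Y,\overline Y)$.*

**Proof** Translate so that $\overline Y=0$. Put $N=|Y|$, $p=|S|/N$ and $V=\sum_{y\in Y}y^2=\delta^2(Y,\overline Y)$. Since $\sum_{y\in Y}y=0$, the Cauchy–Schwarz inequality gives

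$$
(pN\overline S)^2=\Big(\sum_{y\in Y}(\mathbf 1_S(y)-p)\,y\Big)^2\le V\sum_{y\in Y}(\mathbf 1_S(y)-p)^2=p(1-p)NV.
$$

Therefore $\delta^2(Y,\overline S)=V+N\overline S^{\,2}\le V+\frac{1-p}{p}V=V/p$. $\square$

### A.2 PROOFS FOR SECTION 3

**Lemma 2.** *Let $X\subset\mathbb{R}$ have size $n$, let $0\le t<n/2$ be an integer, and let $Q\subseteq X$ have size at least $n-t$. Then there are $S^-,S^+\subseteq Q$, each of size $|Q|-t$, with $\overline{S^-}\le T_t(X)\le\overline{S^+}$.*

**Proof** List $X$ as $x_1\le\dots\le x_n$ and $Q$ as $y_1\le\dots\le y_q$, and let $S^+=\{y_{t+1},\dots,y_q\}$. For each $r\le q$ we have $x_r\le y_r$, because $X$ contains $y_1,\dots,y_r$. Since $n-t\le q$, it follows that

$$
T_t(X)\le\frac{y_{t+1}+\dots+y_{n-t}}{n-2t}\le\overline{S^+}.
$$

The second inequality holds because the middle term is the average of the $n-2t$ smallest elements of $S^+$. The same argument applied to $-X$ and $-Q$ gives the lower bound, with $S^-=\{y_1,\dots,y_{q-t}\}$. $\square$

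**Theorem 1.** *For every $\alpha\in[0,1/2)$, Algorithm 1 deterministically returns a $\frac{1}{1-2\alpha}$-approximation for the learning-augmented $k$-means problem in time $O(md)$.*

**Proof** Fix $i\in[k]$ and $j\in[d]$. By (2), the integer $m_i-|Q_i|$ is at most $\alpha m_i$, so it is at most $t_i$. Also $t_i<m_i/2$. Lemma 2 therefore places $\hat c_{ij}$ between the means of two sets $S^-,S^+\subseteq Q_{ij}\subseteq P_{ij}^*$. With $M=\max\{|P_i|,|P_i^*|\}$, their common size is

$$
|Q_i|-t_i\ge(1-\alpha)M-\alpha M\ge(1-2\alpha)|P_i^*|.
$$

The function $c\mapsto\delta^2(P_{ij}^*,c)$ is convex, so Lemma 1 gives

$$
\delta^2(P_{ij}^*,\hat c_{ij})\le\max\big\{\delta^2(P_{ij}^*,\overline{S^-}),\ \delta^2(P_{ij}^*,\overline{S^+})\big\}\le\frac{\delta^2(P_{ij}^*,\overline{P_{ij}^*})}{1-2\alpha}.
$$

Assigning each $P_i^*$ to $\hat c_i$ and summing over clusters and coordinates, we obtain

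$$
\delta^2(P,\hat C)\le\sum_{i=1}^k\sum_{j=1}^d\delta^2(P_{ij}^*,\hat c_{ij})\le\frac{\mathrm{OPT}}{1-2\alpha}.
$$

For the running time, recall that the element of any given rank among $n$ totally ordered items can be found deterministically in time $O(n)$ (Blum et al., 1973). Break ties in $P_{ij}$ by point index and select the elements of ranks $t_i+1$ and $m_i-t_i$. One scan then averages the elements between them, endpoints included. This computes $\hat c_{ij}$ in time $O(m_i)$, and the total time is $\sum_{i,j}O(m_i)=O(md)$. $\square$

### A.3 PROOF FOR SECTION 4

**Theorem 2.** *Let $\alpha\in(0,1/2)$ be rational and let $1\le\rho<\frac1{1-2\alpha}$. No coordinate-wise algorithm returns a $\rho$-approximation with probability greater than $1/2$ on every instance with error rate $\alpha$, even for $k=d=2$.*

**Proof** Write $\alpha=t/n$ with positive integers $t$ and $n$. Define two instances, A and B, by the following multiplicities.

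| Predicted cluster | $(0,0)$ | $(1,0)$ | $(0,n)$ | $(1,n)$ |
|---|---|---|---|---|
| $P_1$ in A | $n-t$ | $0$ | $0$ | $t$ |
| $P_2$ in A | $t$ | $0$ | $0$ | $n-t$ |
| $P_1$ in B | $n-2t$ | $t$ | $t$ | $0$ |
| $P_2$ in B | $0$ | $t$ | $t$ | $n-2t$ |

In both instances, let $P_1^*$ and $P_2^*$ consist of the points with second coordinate $0$ and $n$, respectively. This partition has cost $0$ in A and cost $4t(1-2\alpha)\le n/2$ in B. Every other partition into at most two parts groups together two points at distance at least $n$, and so costs at least $n^2/2$. Hence $(P_1^*,P_2^*)$ is optimal in both instances. Condition (2) holds because $|P_i|=|P_i^*|=n$ and $|P_i\cap P_i^*|=n-t$.

A $\rho$-approximation for A has cost $0$, so it must equal $\{(0,0),(1,n)\}$. In B these centers have cost $4t=\mathrm{OPT}/(1-2\alpha)>\rho\cdot\mathrm{OPT}$. Thus no output is a $\rho$-approximation for both instances.

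Each of the four multisets $P_{ij}$ is the same in A as in B. A coordinate-wise algorithm therefore has the same output distribution on both, and its two success probabilities sum to at most $1$. $\square$
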